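# A sharp resolution limit for variational clustering in the Normal-Block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Normal-Block model groups variables into clusters and places a Gaussian graphical model on the clusters. Its clustering is estimated by maximizing a mean-field lower bound (ELBO) of the log-likelihood. Once the network has an edge, the gap between the bound and the log-likelihood is proportional to the sample size, so unlimited data need not lead to the right clusters. We show that recovery is governed by one constant, $t_\star=0.611\ldots$ Suppose that the individual variances are known and that any two clusters are at Ward distance more than $t_\star$, in units of noise. Then the true partition is the unique maximizer of the population ELBO among all partitions, whatever the network, the number of clusters and their sizes. The constant cannot be lowered: below it, there are networks for which the ELBO prefers to merge two clusters. The same threshold holds when all parameters are estimated, with many variables and still more observations. It disappears when the variational covariance is not constrained to be diagonal.

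## 1. Introduction

Association networks with hundreds of nodes are hard to estimate and to read. One remedy is to gather the variables into clusters and to draw the network between the clusters. The nodes are then estimated objects, and an error in the clustering changes the meaning of the edges.

Tous and Chiquet (2025) introduced the Normal-Block model for this purpose. They estimate the clustering and the network jointly by variational EM, and choose the number of clusters with criteria built on the resulting lower bound. They prove identifiability and report accurate clusterings on simulated data, but give no guarantee for the estimated partition. For the same covariance structure, Bunea et al. (2020) obtain exact recovery by other methods, under a separation condition that vanishes as the sample size grows. Eisenach et al. (2020) then carry out inference on the network.

In stochastic block models, variational estimators are consistent because the variational gap is asymptotically negligible (Celisse et al., 2012; Bickel et al., 2013). Selection by the ELBO in regular Bayesian models is consistent for a similar reason (Zhang and Yang, 2023). This argument is unavailable here, since every observation has its own latent vector and contributes a fixed amount to the gap.

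Such gaps are known to bias estimation. Mean-field methods can prune components (MacKay, 2001), and in factor analysis they favour orthogonal loadings and remove redundant factors (Turner and Sahani, 2011; Stühmer et al., 2020). In linear regression they underestimate the signal-to-noise ratio (Harvey et al., 2026). Explicit thresholds are known for rank recovery in variational PCA (Nakajima et al., 2015) and for an instability in topic models (Ghorbani et al., 2019). To our knowledge, none of this work determines when a bound with a gap proportional to the sample size still selects the right partition.

Here, we ask which clusterings the Normal-Block ELBO recovers from unlimited data. We find the smallest separation between clusters that guarantees recovery for every network. By analogy with Fortunato and Barthélemy (2007), we call it a resolution limit. It does not deteriorate with the size of the network, although the gap itself can grow linearly with that size.

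Section 2 presents the criterion. Section 3 states the results, and Section 4 gives a small example. The proofs are in the appendices.

**Notations.** For symmetric matrices, $\prec$ is the Loewner order, and $f(\Gamma)$ applies $f$ to the eigenvalues of $\Gamma$. We write $\|\cdot\|$ for the operator norm, $\oplus$ for a block-diagonal sum, KL for the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. True values carry a superscript $*$. The parts of the true partition are called *clusters*, and those of a candidate partition *blocks*.

## 2. The variational criterion of the Normal-Block model

### 2.1 The model

We observe independent vectors $Y_1,\dots,Y_n\in\mathbb R^p$ such that
$$
W_i\sim\mathcal N(0,\Sigma),\qquad Y_i\mid W_i\sim\mathcal N(B^\top X_i+CW_i,\;D).
$$
Here $C$ is the membership matrix of a partition of the variables, and $D=\operatorname{diag}(d_j)\succ0$. The network is the support of $\Omega=\Sigma^{-1}\succ0$. The design has a fixed number of covariates and full column rank.

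We condition on the true partition $\pi^*=\{G_1,\dots,G_{q^*}\}$. We write $R^*=D^*+C^*\Sigma^*C^{*\top}$, and $\hat R$ for the empirical covariance of the least-squares residuals.

### 2.2 Variational approximation

With $q$ labels, Tous and Chiquet approximate the posterior of $W_i$ by $\mathcal N(M_i,S_i)$, where $S_i$ is diagonal. The posterior of the label of variable $j$ is approximated by a probability vector $\tau_j$. Let $\alpha$ be the label proportions and $r_i=Y_i-B^\top X_i$. The ELBO is $J=J_0-\sum_j\mathrm{KL}(\tau_j\|\alpha)$, where
$$
J_0=-\frac n2\sum_j\log(2\pi d_j)-\sum_{i,j,b}\tau_{jb}\frac{(r_{ij}-M_{ib})^2+(S_i)_{bb}}{2d_j}-\sum_i\mathrm{KL}\big(\mathcal N(M_i,S_i)\,\|\,\mathcal N(0,\Omega^{-1})\big). \tag{1}
$$
Labels may be left unused. We study this criterion without the optional sparsity penalty.

### 2.3 The criterion as a function of the partition

For $0<\gamma<1$ and $\Gamma\succ0$, let
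$$
\phi(\gamma)=-\gamma-\log(1-\gamma),\qquad g(\Gamma)=\sum_b\log(\Gamma^{-1})_{bb}+\log\det\Gamma .
$$
Both functions are nonnegative. For a symmetric matrix $T$, define
$$
\Psi(T)=\sup_{0\prec\Gamma\prec I}\big\{\operatorname{tr}(\Gamma T)-\operatorname{tr}\phi(\Gamma)-g(\Gamma)\big\}. \tag{2}
$$
Given a partition $\pi$ with membership matrix $C$, put $A=C^\top D^{-1}C$ and
$$
\mathcal J(\pi,D;R)=-\log\det D-\operatorname{tr}(D^{-1}R)+\Psi\big(A^{-1/2}C^\top D^{-1}(R-D)D^{-1}CA^{-1/2}\big). \tag{3}
$$

**Proposition 2.1.** *If $\tau$ is a hard labelling that induces $\pi$, the supremum of $J_0$ over $B,\Omega,M,S$ is $\frac n2[\mathcal J(\pi,D;\hat R)-p\log(2\pi)]$.*

The proof is in Appendix A. We call $\mathcal J(\pi,D^*;R^*)$ the *population ELBO* of $\pi$. The term $g$ is the cost of keeping $S_i$ diagonal: without it, (3) would be the profile likelihood.

## 3. The resolution limit

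We define the weight of a cluster and the separation between two clusters by
$$
a_k=\sum_{j\in G_k}\frac1{d_j^*},\qquad t_{kl}=\frac{a_ka_l}{a_k+a_l}\,\big(\Sigma^*_{kk}+\Sigma^*_{ll}-2\Sigma^*_{kl}\big).
$$
Thus $t_{kl}$ is the merging cost of Ward (1963) for the latent variables $k$ and $l$, in units of noise. The critical value is
$$
t_\star=\min_{0<\gamma<1}\ \frac1\gamma\log\frac{(1+\gamma)^2}{4\gamma(1-\gamma)}-1=0.611\ldots \tag{4}
$$

### 3.1 Known individual variances

The following proposition is our main result.

**Proposition 3.1.** *Let $\pi\ne\pi^*$ be a partition with any number of blocks. Suppose that $t_{kl}>t_\star$ whenever two distinct clusters $G_k,G_l$ meet the same block of $\pi$. Then*
$$
\mathcal J(\pi,D^*;R^*)<\mathcal J(\pi^*,D^*;R^*).
$$
*In particular, if $\min_{k\ne l}t_{kl}>t_\star$, then $\pi^*$ is the unique maximizer of the population ELBO.*

The proof is in Appendix B. From the optimal fit for $\pi$, we build a fit for $\pi^*$ by cutting the blocks along the clusters and regrouping the pieces. The cost of this operation can be compared with its gain block by block, which is why the size of the network plays no role.

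**Proposition 3.2.** *Let $q^*\ge2$, $a_1=a_2$ and $0<t<t_\star$. There is a matrix $\Sigma^*\succ0$ with $\min_{k\ne l}t_{kl}=t$ for which merging $G_1$ and $G_2$ strictly increases the population ELBO.*

The guarantee can also be read directly on the network.

**Corollary 3.3.** *If $a_k>2t_\star\,\Omega^*_{kk}$ for every $k$, then $\pi^*$ is the unique maximizer of the population ELBO. The constant $2t_\star=1.222\ldots$ cannot be lowered.*

Both statements are proved in Appendix B.5.

**Remark.** The hypothesis of Proposition 3.1 is empty when $\pi$ refines $\pi^*$. Splitting true clusters therefore always lowers the population ELBO strictly, even without a BIC penalty.

### 3.2 Consequences for the estimator

For a partition $\pi$, let $\operatorname{err}(\pi)$ be the smallest proportion of variables that must be moved to obtain $\pi^*$. Let $\operatorname{err}(\tau)$ be its expectation when the labels are drawn independently from the $\tau_j$.

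Fix a number of labels $q\ge q^*$. We call $\hat\tau$ a *variational estimator* if it is part of a point at which $J$ is within $o(n)$ of its supremum. This includes global maximization followed by a BIC choice among $1,\dots,q$ labels.

**Corollary 3.4.** *Let $p$ and the parameters be fixed, let $D$ be held at $D^*$, and let $n\to\infty$. If $\min t_{kl}>t_\star$, then $\operatorname{err}(\hat\tau)\to0$ in probability.*

When $D$ is estimated, some bound on the number of labels is necessary. Indeed, the partition into singletons with $D\to0$ approaches the saturated likelihood. We keep $q$ fixed and let the clusters grow, scaling $\Sigma^*$ so that the separations remain of order one.

**Proposition 3.5.** *Let all parameters, including $D$, be estimated. Suppose that:*

- *$p\to\infty$ and $n/p\to\infty$;*
- *the $d_j^*$ stay in a fixed compact subset of $(0,\infty)$;*
- *each $a_k/p$ has a positive limit, and $\Sigma^*=\Sigma_0/p$ for a fixed $\Sigma_0\succ0$.*

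*Let $t=\lim\min_{k\neq l}t_{kl}$. If $t>t_\star$, every variational estimator satisfies $\operatorname{err}(\hat\tau)\to0$ in probability.*

*Conversely, for every $0<t<t_\star$ and $q^*\ge2$, there are such a sequence of models and a $\delta>0$ for which every variational estimator satisfies $\mathbb P(\operatorname{err}(\hat\tau)\ge\delta)\to1$.*

The proofs are in Appendix C.

**Remark.** The failure comes from the diagonal constraint. If the $S_i$ may be full matrices and $q=q^*$, then $\operatorname{err}(\hat\tau)\to0$ in probability for every $\Sigma_0\succ0$ (Appendix C.4).

### 3.3 The network

Above the limit, the clustering is recovered even though the precision matrix is biased.

**Proposition 3.6.** *Let $\bar\Omega$ attain the population ELBO of $\pi^*$, and let $E$ be its off-diagonal part. Put $A=\operatorname{diag}(a_k)$ and $\Delta=\operatorname{diag}\big(1/(\bar\Omega_{kk}+a_k)\big)$. Then*
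$$
\Sigma^*=\bar\Omega^{-1}-A^{-1}(E+E\Delta E)A^{-1}.
$$
*In particular, $\bar\Omega\ne\Omega^*$ whenever the true network has an edge.*

The proof is in Appendix A. The identity gives an explicit correction of the limiting estimate.

## 4. Illustration

Take two clusters of five variables, with $D=I$ known. Let the two latent variables have unit variances and correlation $0.92$, so that $t_{12}=0.4$.

For large $n$, the log-likelihood favours the true partition over a single block by $\frac n2(0.4-\log1.4)\approx0.032\,n$. A numerical evaluation of formula (13) below shows that the ELBO favours the single block, by about $0.040\,n$. Additional data thus strengthen the preference for a model in which two nodes and the edge between them have become one node.

## 5. Discussion

The mean-field criterion of the Normal-Block model has an exact worst-case resolution. Above $t_\star$, its population maximizer has the right number of clusters and the right memberships for every network. Below $t_\star$, the outcome depends on the network. The examples that determine the constant consist of two equally weighted clusters with a strong common factor. Using a full variational covariance removes the limit, and the required $q\times q$ inverse is already computed in the update of $M$.

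Our results concern global maximizers of (1), and do not show that variational EM reaches one. With estimated variances, we prove that the proportion of errors vanishes, which is weaker than exact recovery. We have not treated the sparsity penalty or the zero-inflated model, where the cluster weights change from one observation to the next.

## Appendices

## A. Properties of the criterion

Direct minimization gives the standard formula (see Margossian and Saul, 2023)
$$
g(\Gamma)=2\min_{S\text{ diagonal}}\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,\Gamma)\big), \tag{5}
$$
with minimizer $S_{bb}=1/(\Gamma^{-1})_{bb}$. (The update printed by Tous and Chiquet for the model without zero-inflation is $\Gamma_{bb}$. We use the exact optimizer of their criterion.)

**Proof of Proposition 2.1.** Marginalizing out an unused label can only decrease the KL terms in (1). Conversely, an unused label can be added at no cost, as an independent coordinate whose variational law equals its prior. We may therefore assume that all labels are used.

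The posterior covariance of $W_i$ is $(\Omega+A)^{-1}$. Put $\Gamma=A^{1/2}(\Omega+A)^{-1}A^{1/2}$, which ranges over all matrices $0\prec\Gamma\prec I$. The function $g$ is invariant under diagonal rescaling. By (5), the maximum of $J_0$ over $M,S$ is therefore the log-likelihood given $C$, minus $\frac n2g(\Gamma)$.

Least squares maximizes this likelihood in $B$, whatever the covariance. Finally, $O=D^{-1/2}CA^{-1/2}$ has orthonormal columns, and
$$
(D+C\Omega^{-1}C^\top)^{-1}=D^{-1/2}(I-O\Gamma O^\top)D^{-1/2}.
$$
Substituting this in the Gaussian likelihood gives (3). ∎

**Lemma A.1.**

1. *If the columns of $U$ are nonzero and have disjoint supports, then $g(U^\top\Gamma U)\le g(\Gamma)$.*
2. *The function $\Psi$ is nonnegative and $1$-Lipschitz for the trace norm.*
3. *For a scalar $t\ge0$, $\Psi(t)=t-\log(1+t)$ and $\Psi(T\oplus t)=\Psi(T)+\Psi(t)$.*
4. *If every $T_{bb}$ is positive, the supremum in (2) is attained.*

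*Proof.* (1) The matrix $U^\top SU$ is diagonal whenever $S$ is, and applying a map to two distributions cannot increase their KL divergence. Apply (5).

(2) Take $\Gamma=\gamma I$ with $\gamma\to0$ for the first claim, and use $\|\Gamma\|\le1$ for the second.

(3) The scalar formula is a direct computation. Replace $\Gamma$ by its block-diagonal part $\Gamma_{11}\oplus\Gamma_{22}$. This preserves the linear term. It does not increase $g$, by (1), or $\operatorname{tr}\phi$, by Fischer's determinant inequality for $I-\Gamma$.

(4) Write $\Gamma=S^{1/2}Q^{-1}S^{1/2}$, with $S$ the minimizer in (5). Then $Q$ is a correlation matrix and $g(\Gamma)=-\log\det Q$. Along a maximizing sequence, $g$ and $\operatorname{tr}\phi$ are bounded. After passing to a subsequence, $Q$ has a positive definite limit, $S$ converges, and $\Gamma$ has a limit $\prec I$.

If some $S_{bb}\to0$, then row $b$ of $\Gamma$ tends to zero. Replace this row and column by zeros, with diagonal entry $T_{bb}/(1+T_{bb})$. By (1), the objective increases by at least $\Psi(T_{bb})-o(1)$, a contradiction. The limit is therefore positive definite. ∎

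**Proof of Proposition 3.6.** Put $\tilde\Omega=A^{-1/2}\bar\Omega A^{-1/2}$, $P=I+\tilde\Omega=\Gamma^{-1}$ and $T=A^{1/2}\Sigma^*A^{1/2}$. The objective in (2) is
$$
\operatorname{tr}\big(P^{-1}(I+T)\big)+\log\det\tilde\Omega-\sum_k\log P_{kk}.
$$
Write $P=\tilde\Delta^{-1}+\tilde E$ as the sum of its diagonal and off-diagonal parts. Stationarity gives $I+T=P(\tilde\Omega^{-1}-\tilde\Delta)P$. This expands to $T=\tilde\Omega^{-1}-\tilde E-\tilde E\tilde\Delta\tilde E$, and undoing the scaling gives the identity.

If $\bar\Omega=\Omega^*$, the diagonal of $E\Delta E$ vanishes, which forces $E=0$. ∎

## B. Proofs of the population results

### B.1 The constant

Let
$$
\chi(s,\gamma)=\log\frac{(s+\gamma)^2}{4s\gamma},\qquad L(\gamma)=\log\frac{(1+\gamma)^2}{4\gamma(1-\gamma)} .
$$
Then (4) reads $t_\star=\min_\gamma[\phi(\gamma)+\chi(1,\gamma)]/\gamma$. The function $L$ is strictly convex, so
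$$
\gamma L'(\gamma)-L(\gamma)=\frac{3\gamma-1}{1-\gamma^2}-L(\gamma)
$$
is increasing. To three decimals, it equals $-0.034$ at $0.53$ and $0.005$ at $0.54$. The minimizer $\eta$ in (4) is therefore unique. With $\chi_\star=\chi(1,\eta)$, we have
$$
0.53<\eta<0.54,\qquad \chi_\star>\chi(1,0.54)>0.09,\qquad \eta\, t_\star=\phi(\eta)+\chi_\star . \tag{6}
$$

### B.2 Transferring a fit to the true partition

Let $\pi=\{H_b\}$. A *piece* is a nonempty set $H_b\cap G_k$. Define
$$
w_{bk}=\sum_{j\in H_b\cap G_k}\frac1{d_j^*},\qquad m_b=\sum_kw_{bk},\qquad \theta_{bk}=\frac{w_{bk}}{m_b},\qquad x_{bk}=\frac{w_{bk}}{a_k}.
$$
So $\theta_{bk}$ is the share of the piece in its block, and $x_{bk}$ is its share in its cluster.

We work in a Euclidean space with one orthonormal basis vector $e_{bk}$ per piece. Let $F$ and $U$ have columns
$$
f_b=\sum_k\sqrt{\theta_{bk}}\,e_{bk},\qquad u_k=\sum_b\sqrt{x_{bk}}\,e_{bk}.
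$$
Each family is orthonormal, with disjoint supports. Let $Q_b$ be the orthogonal projection onto $\operatorname{span}_k(e_{bk})\cap f_b^\perp$, so that $FF^\top+\sum_bQ_b=I$.

Put $T^*_{kl}=\sqrt{a_ka_l}\,\Sigma^*_{kl}$ and $T_\pi=F^\top UT^*U^\top F$. By (3), the population ELBOs of $\pi^*$ and $\pi$ differ by $\Psi(T^*)-\Psi(T_\pi)$. Since $\Sigma^*\succ0$, the diagonal of $T_\pi$ is positive, so $\Psi(T_\pi)$ has a maximizer $\Gamma$. Set
$$
s_b=\frac1{(\Gamma^{-1})_{bb}},\qquad \eta_b=\min(s_b,\eta),\qquad \Gamma'=F\Gamma F^\top+\sum_b\eta_bQ_b,\qquad \Gamma^\circ=U^\top\Gamma'U .
$$
Then $0\prec\Gamma^\circ\prec I$. We evaluate the three terms of (2) at $\Gamma^\circ$.

*The linear term.* For $k<l$, put $\nu^b_{kl}=x_{bk}\theta_{bl}+x_{bl}\theta_{bk}$, and let
$$
\delta_b=\operatorname{tr}(U^\top Q_bU)=\sum_kx_{bk}(1-\theta_{bk})=\sum_{k<l}\nu^b_{kl}.
$$
Comparing partitions through their projections in this way is familiar from the analysis of $k$-means (Meilă, 2006). We have
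$$
\operatorname{tr}(Q_bUT^*U^\top)=\sum_kw_{bk}\Sigma^*_{kk}-\frac1{m_b}\sum_{k,l}w_{bk}w_{bl}\Sigma^*_{kl}=\sum_{k<l}\nu^b_{kl}\,t_{kl}.
$$
It follows that
$$
\operatorname{tr}(\Gamma^\circ T^*)=\operatorname{tr}(\Gamma T_\pi)+\sum_b\eta_b\sum_{k<l}\nu^b_{kl}\,t_{kl}. \tag{7}
$$

*The term $\phi$.* Jensen's inequality, applied in an eigenbasis of $\Gamma^\circ$, gives
$$
\operatorname{tr}\phi(\Gamma^\circ)\le\operatorname{tr}\big(U^\top\phi(\Gamma')U\big)=\operatorname{tr}\phi(\Gamma)-\sigma+\sum_b\delta_b\,\phi(\eta_b), \tag{8}
$$
where $\sigma=\operatorname{tr}\big(\phi(\Gamma)(I-F^\top UU^\top F)\big)$.

We distribute the saving $\sigma$ among the pieces. Let $v_b$ be the $b$-th coordinate vector divided by $\sqrt{m_b}$, and write $|v|_\phi^2=v^\top\phi(\Gamma)v$. Since $I=\sum_{b,k}w_{bk}v_bv_b^\top$ and $F^\top u_k=\sqrt{a_k}\sum_bx_{bk}v_b$, the usual variance identity gives
$$
\sigma=\sum_{b,k}\sigma_{bk},\qquad \sigma_{bk}=\frac{w_{bk}}2\sum_cx_{ck}\,|v_b-v_c|_\phi^2\ \ge0 . \tag{9}
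$$

*The term $g$.* The diagonal entry of $\Gamma'^{-1}$ at the piece $(b,k)$ is $\theta_{bk}/s_b+(1-\theta_{bk})/\eta_b$. Also, $\det\Gamma'=\det\Gamma\prod_b\eta_b^{\operatorname{rank}Q_b}$. Put
$$
z_b=1-\frac{\eta_b}{s_b},\qquad h_b(\theta)=\log(1-z_b\theta)-\theta\log(1-z_b),\qquad \kappa_b=\sum_kh_b(\theta_{bk}).
$$
Lemma A.1(1) then yields
$$
g(\Gamma^\circ)\le g(\Gamma')=g(\Gamma)+\sum_b\kappa_b. \tag{10}
$$

Combining (7)–(10), we obtain
$$
\Psi(T^*)-\Psi(T_\pi)\ \ge\ \sum_b\eta_b\sum_{k<l}\nu^b_{kl}\,(t_{kl}-t_\star)+\sum_b\mathcal R_b, \tag{11}
$$
where
$$
\mathcal R_b=\big(\eta_bt_\star-\phi(\eta_b)\big)\delta_b+\sum_k\sigma_{bk}-\kappa_b .
$$
The next two subsections show that every $\mathcal R_b$ is nonnegative.

### B.3 A matrix inequality

**Lemma B.1.** *Let $0\prec\Gamma\prec I$, and suppose that $s=1/(\Gamma^{-1})_{bb}>\eta$. Put*
$$
\rho=\frac{(s-\eta)^2}{s\eta},\qquad \chi=\chi(s,\eta)=\log\Big(1+\frac\rho4\Big),\qquad \beta=\rho-\chi,\qquad \mu=0.09\,(1-s).
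$$
*Then $\chi+2\mu\le\chi_\star$, and every vector $\zeta$ satisfies*
$$
\tfrac12\,\zeta^\top\phi(\Gamma)\zeta\ \ge\ \beta\zeta_b^2-\mu\sum_{c\ne b}\zeta_c^2 .
$$

*Proof.* Let $y=1-s$, so that $0<y<1-\eta<1/2$. The function $s\mapsto\chi(s,\eta)$ vanishes at $\eta$. It is convex on $[\eta,1]$, where its second derivative $s^{-2}-2(s+\eta)^{-2}$ is positive. Hence
$$
\chi_\star-\chi\ge\frac{\chi_\star\, y}{1-\eta}\ge0.18\,y=2\mu .
$$

For the second claim, let $N=\frac12\phi(\Gamma)+\mu I$. By Cauchy–Schwarz, $\zeta_b^2\le(N^{-1})_{bb}\,\zeta^\top N\zeta$. It is enough to show that $(\beta+\mu)(N^{-1})_{bb}\le1$.

For $0<\gamma<1$ and $\omega=1/\gamma-1$, we have
$$
\phi(\gamma)=\sum_{r\ge2}\frac{\gamma^r}r\ \ge\ \sum_{r\ge2}\frac{\gamma^r}{2^{r-1}}=\frac1{(1+\omega)(1+2\omega)}.
$$
So $2/\phi(\gamma)\le2+6\omega+4\omega^2$. The map $u\mapsto u/(1+\mu u)$ is increasing and subadditive, which gives
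$$
\frac1{\phi(\gamma)/2+\mu}\le2+6\omega+\frac{4\omega^2}{1+4\mu\omega^2}\le2+(6+\mu^{-1/2})\,\omega .
$$
Apply this to the eigenvalues of $\Gamma$. Using $(\Gamma^{-1}-I)_{bb}=y/(1-y)$ and $\sqrt y\le\frac16+\frac32y$, we get
$$
(N^{-1})_{bb}\le\frac{2+4y+\frac{10}3\sqrt y}{1-y}\le\frac{3(0.86+3y)}{1-y}.
$$

Next, (6) gives
$$
\rho=\frac{(1-\eta)^2}{\eta}\cdot\frac{\big(1-y/(1-\eta)\big)^2}{1-y}\le0.42\,\frac{(1-2y)^2}{1-y}\le0.42 .
$$
Thus $\chi\ge\rho/(4+\rho)\ge0.22\rho$, and $\beta\le0.78\rho\le(1-2y)^2/(3(1-y))$. It follows that
$$
\beta+\mu\le\frac{1-3.7\,y(1-y)}{3(1-y)} .
$$

The product of the two bounds is at most $1$, because
$$
(1-y)^2-\big(1-3.7y(1-y)\big)(0.86+3y)=11.1\,(y-0.1)^2(0.5-y)+\big(1.148y^2-0.597y+0.0845\big).
$$
The first term on the right is nonnegative, and the quadratic has negative discriminant. ∎

### B.4 Proof of Proposition 3.1

Suppose first that $s_b\le\eta$. Then $z_b=0$, so $\kappa_b=0$. Since $\phi(\gamma)/\gamma$ is increasing, $\phi(\eta_b)/\eta_b\le\phi(\eta)/\eta\le t_\star$. Hence $\mathcal R_b\ge0$.

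Suppose now that $s_b>\eta$. We use the notation of Lemma B.1 and drop the index $b$ from $\theta_{bk},x_{bk},\sigma_{bk},h_b,z_b$. By (6),
$$
\mathcal R_b=\sum_k\psi_k-\sum_kh(\theta_k),\qquad\text{where }\ \psi_k=\chi_\star x_k(1-\theta_k)+\sigma_k,
$$
and the sums run over the pieces of the block. Note that $\chi\le\rho/4$, so $\beta\ge3\rho/4\ge\chi$.

*Lower bounds on $\psi_k$.* If $x_k<1$, convexity in (9) gives $\sigma_k\ge\frac12|\zeta|_\phi^2$, where
$$
\zeta=\sqrt{w_{bk}(1-x_k)}\,\Big(v_b-\frac1{1-x_k}\sum_{c\ne b}x_{ck}v_c\Big).
$$
This vector satisfies
$$
\zeta_b^2=\theta_k(1-x_k),\qquad \sum_{c\ne b}\zeta_c^2=\frac{x_k}{1-x_k}\sum_{c\ne b}x_{ck}\theta_{ck}\le x_k .
$$
Lemma B.1 therefore gives
$$
\sigma_k\ge\beta\theta_k(1-x_k)-\mu x_k. \tag{12}
$$
This also holds for $x_k=1$, since $\sigma_k\ge0$.

If $\theta_k\le1/2$, then $\mu\le2\mu(1-\theta_k)$. Together with (12) and $\chi_\star-2\mu\ge\chi$, this gives
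$$
\psi_k\ge x_k\,\chi(1-\theta_k)+(1-x_k)\,\beta\theta_k\ge\min\{\chi(1-\theta_k),\ \beta\theta_k\}.
$$
If $\theta_k>1/2$, we use $\sigma_k\ge2(1-\theta_k)\sigma_k$ before applying (12), and obtain
$$
\psi_k\ge(1-\theta_k)\big[(\chi_\star-2\mu)x_k+2\theta_k\beta(1-x_k)\big]\ge\chi(1-\theta_k).
$$

*Upper bounds on $h$.* The function $h$ is concave and vanishes at $0$ and $1$. Since $z^2/(1-z)=\rho$,
$$
h(\theta)+h(1-\theta)=\log\big(1+\rho\,\theta(1-\theta)\big)\le\min\{\chi,\rho\theta\}=\chi\theta+\min\{\chi(1-\theta),\beta\theta\}.
$$

Suppose that one piece, numbered $1$, has $\theta_1>1/2$. The function $\theta\mapsto h(1-\theta)$ is concave and vanishes at $0$, so it is subadditive. Hence $h(\theta_1)\le\sum_{k\ne1}h(1-\theta_k)$, and
$$
\sum_kh(\theta_k)\le\chi(1-\theta_1)+\sum_{k\ne1}\min\{\chi(1-\theta_k),\beta\theta_k\}\le\sum_k\psi_k .
$$

Otherwise, every $\theta_k$ is at most $1/2$. Since $h''$ is decreasing, $h(1-\theta)-h(\theta)$ is concave on $[0,1/2]$. It vanishes at both ends, so it is nonnegative there. Consequently,
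$$
h(\theta_k)\le\tfrac12\min\{\chi,\rho\theta_k\}\le\min\{\chi(1-\theta_k),\beta\theta_k\}\le\psi_k .
$$
In both cases $\mathcal R_b\ge0$.

*Strictness.* If some block meets two clusters, the first sum in (11) is positive by hypothesis. Otherwise $\pi$ strictly refines $\pi^*$. Then all $\delta_b$ and $\kappa_b$ vanish, and the right side of (11) equals $\sigma$. This is positive by (9), since $\phi(\Gamma)\succ0$ and some cluster meets two blocks. ∎

### B.5 Sharpness

**Proof of Proposition 3.2.** First take $q^*=2$. Let $T^*$ have eigenvalue $t_+$ on $(1,1)$ and eigenvalue $t$ on $(1,-1)$. Then $t_{12}=t$, and the one-block partition has $T_\pi=t_+$.

In the corresponding orthonormal basis, let $\Gamma$ have diagonal entries $s,\gamma$ and off-diagonal entry $z$. Then
$$
g(\Gamma)=\log\frac{(s+\gamma)^2/4-z^2}{s\gamma-z^2}.
$$
Setting $z=0$ preserves the linear term and increases neither $g$ nor $\operatorname{tr}\phi$. With $u=(1+t_+)(1-s)$, we get
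$$
\Psi(T^*)-\Psi(t_+)=\sup_{0<s,\gamma<1}\big\{t\gamma-\phi(\gamma)-\chi(s,\gamma)-(u-1-\log u)\big\}. \tag{13}
$$

Let $\varepsilon=\min_\gamma\{\phi(\gamma)+\chi(1,\gamma)-t\gamma\}$. This is positive, because $t<t_\star$ and the function diverges at $0$ and $1$.

If $u\ge4$, the expression in (13) is at most $t-3+\log4<0$. If $u<4$, then $s>1-4/(1+t_+)$. Since $\chi(s,\gamma)\ge\chi(1,\gamma)+\log s$, the expression is then at most $-\varepsilon-\log(1-4/(1+t_+))$ for $t_+>3$. So (13) is negative for all large $t_+$.

For $q^*>2$, add independent clusters whose variances are large enough that all other separations exceed $t$. By Lemma A.1(3), the comparison is unchanged. ∎

**Proof of Corollary 3.3.** Let $c=1/a_k+1/a_l$, $u=e_k-e_l$ and $v=e_k/a_k-e_l/a_l$. Then $u^\top v=c$, and
$$
v^\top\Omega^*v\le2\big(\Omega^*_{kk}/a_k^2+\Omega^*_{ll}/a_l^2\big)<c/t_\star .
$$
Cauchy–Schwarz gives $t_{kl}=u^\top\Sigma^*u/c\ge c/(v^\top\Omega^*v)>t_\star$, so Proposition 3.1 applies.

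In the two-cluster example above, $a_k/\Omega^*_{kk}=2/(t^{-1}+t_+^{-1})$. This can be taken arbitrarily close to $2t_\star$. ∎

## C. Proofs for the estimator

### C.1 Rounding the labels

Let $V(\pi)$ be $\mathcal J(\pi,D^*;\hat R)$ when $D$ is known, and $\sup_D\mathcal J(\pi,D;\hat R)$ otherwise. All partitions in this appendix have at most $q$ blocks.

A hard labelling with uniform $\alpha$ has $J=J_0-p\log q$. On the other hand, $J\le J_0$ always, and $J_0$ is affine in $\tau$. If $\pi$ is drawn from a variational estimator $\hat\tau$, Proposition 2.1 therefore gives
$$
\mathbb E_{\pi\sim\hat\tau}\big[\max V-V(\pi)\big]\le\frac{2p\log q}n+o(1). \tag{14}
$$

**Proof of Corollary 3.4.** There are finitely many partitions, and $\hat R\to R^*$ in probability. The result follows from (14), Lemma A.1(2) and Proposition 3.1. ∎

### C.2 Estimating the individual variances

**Lemma C.1.** *In the setting of Proposition 3.5, suppose that $\epsilon_p=\|\hat R-R^*\|\to0$. Put $c_p=-\sum_j(1+\log\hat R_{jj})$. Then, uniformly in $\pi$,*
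$$
V(\pi)=c_p+\Psi(T_\pi)+o(1).
$$

*Proof.* The eigenvalues of $\hat R$ are bounded away from $0$ and $\infty$, and the entries of $R^*-D^*$ are $O(1/p)$. All constants below are uniform in $\pi$.

Let $\hat D=\operatorname{diag}(\hat R)$. Then $\|\hat D-D^*\|\to0$, so (3) and Lemma A.1(2) give
$$
\mathcal J(\pi,\hat D;\hat R)=c_p+\Psi(T_\pi)+o(1).
$$
This proves the lower bound.

*An information form of the criterion.* Let $Y\sim\mathcal N(0,\hat R)$. Call $Z=LY+S^{1/2}\xi$ a *channel* if $L$ is a matrix, $S\succ0$ is diagonal and $\xi$ is an independent standard Gaussian vector. For $j\in H_b$, set
$$
y_j=1-\mathbb E(Y_j-Z_b)^2/\hat R_{jj},\qquad \lambda_j=-\log(1-y_j).
$$
The optimal variational parameters in (1) have the form $M_i=Lr_i$ and $S_i=S$. For parameters of this form, the average KL term is $I(Y;Z)+\mathrm{KL}(\operatorname{law}Z\,\|\,\mathcal N(0,\Omega^{-1}))$, as in Hoffman and Johnson (2016). Optimizing over $\Omega$ and $D$ gives
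$$
V(\pi)-c_p=\sup_Z\mathcal F(Z),\qquad \mathcal F(Z)=\sum_j\lambda_j-2I(Y;Z).
$$
Taking $D=\hat D$ instead shows that every channel satisfies
$$
\sum_jy_j-2I(Y;Z)\le\Psi(T_\pi)+o(1). \tag{15}
$$
Inequality (15) also holds for a channel defined on only some of the blocks, with the sum restricted to those blocks. To see this, complete the channel with independent noise of vanishing variance.

Since $\Psi\ge0$, it is enough to bound $\mathcal F(Z)$ for channels with $\mathcal F(Z)\ge0$.

*Small blocks.* Choose $\ell_p\to\infty$ with $\ell_p\epsilon_p\to0$ and $\ell_p^2/p\to0$. Call a block small if it has at most $\ell_p$ variables, and let $\mathcal I$ be the union of the small blocks.

For any set $\mathcal K$ of $O(\ell_p)$ variables, the correlation matrix of $Y_{\mathcal K}$ is within $O(\epsilon_p+\ell_p/p)$ of the identity in operator norm. Its log-determinant is therefore $o(1)$. Hadamard's inequality for $\operatorname{Cov}(Y_{\mathcal K}\mid Z)$ gives
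$$
2I(Y_{\mathcal K};Z)\ge\sum_{j\in\mathcal K}\lambda_j-o(1). \tag{16}
$$

*Large blocks.* For a large block $b$, put $v_b=\operatorname{Var}Z_b$ and $\gamma_j=\operatorname{Cov}(Y_j,Z_b)$. Then $\sum_j\gamma_j^2\le\|\hat R\|v_b$, and for $j\in H_b$,
$$
y_j=\frac{2\gamma_j-v_b}{\hat R_{jj}}\le\frac{2\gamma_j^2/v_b-v_b/2}{\hat R_{jj}}.
$$

Let $j_b$ minimize $\mathbb E(Y_j-Z_b)^2$ over $H_b$. Every other $j\in H_b$ satisfies $\mathbb E(Y_j-Z_b)^2\ge\frac14\mathbb E(Y_j-Y_{j_b})^2$. Hence $y_j\le1-K_0$ for a constant $K_0\in(0,1)$. On $(-\infty,1-K_0]$, the function $-\log(1-y)$ is increasing and Lipschitz. There are therefore constants $K_1,K_2>0$ such that
$$
\sum_{j\in H_b\setminus\{j_b\}}\lambda_j\le K_1-(|H_b|-1)\log(1+K_2v_b).
$$

Apply (16) to $\mathcal I$ together with the indices $j_b$. The condition $\mathcal F(Z)\ge0$ then forces $v_b=O(1/|H_b|)$ for every large block. Consequently,
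$$
\sum_{j\in H_b}y_j^2=O(v_b+|H_b|v_b^2)=o(1),
$$
and so $\sum_{j\notin\mathcal I}\lambda_j=\sum_{j\notin\mathcal I}y_j+o(1)$. The chain rule for mutual information and (16) now give
$$
\mathcal F(Z)\le\sum_{j\notin\mathcal I}y_j-2I(Y;Z\mid Y_{\mathcal I})+o(1). \tag{17}
$$

*Removing the conditioning.* On the large blocks, write $Z=Z^0+Z^1$ with $Z^1=\mathbb E[Z\mid Y_{\mathcal I}]$. Then $Z^0$ is a channel independent of $Y_{\mathcal I}$, and $I(Y;Z\mid Y_{\mathcal I})\ge I(Y;Z^0)$.

Put $N_b=\sum_{j\in H_b}Y_j/\hat R_{jj}$ and $\hat m_b=\sum_{j\in H_b}1/\hat R_{jj}$. The quantity
$$
\sum_{j\in H_b}y_j=2\operatorname{Cov}(N_b,Z_b)-\hat m_b\operatorname{Var}Z_b
$$
is the sum of the same expressions for $Z^0_b$ and $Z^1_b$. Completing the square bounds the expression for $Z_b^1$ by
$$
\frac{\operatorname{Var}\big(\mathbb E[N_b\mid Y_{\mathcal I}]\big)}{\hat m_b}=O\big(\|\hat R_{\mathcal I,\mathcal I^c}\|^2\big)=O(\epsilon_p^2+\ell_p/p)=o(1).
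$$
Applying (15) to $Z^0$ in (17) gives $\mathcal F(Z)\le\Psi(T_\pi)+o(1)$. ∎

### C.3 Proof of Proposition 3.5

With probability at least $1-2e^{-u^2/2}$, the singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie within $\sqrt p+u$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13). The matrix $n\hat R$ is Wishart with $n-O(1)$ degrees of freedom, and $\|R^*\|$ is bounded. Hence $\|\hat R-R^*\|\to0$ in probability. Lemma C.1 and (14) give
$$
\mathbb E_{\pi\sim\hat\tau}\Big[\max_{\pi'}\Psi(T_{\pi'})-\Psi(T_\pi)\Big]\to0\quad\text{in probability}. \tag{18}
$$

Consider any sequence of partitions $\pi_p$. Along a subsequence, the tables $(w_{bk}/p)$ converge to a table $\bar w$. A block of vanishing limiting weight contributes a vanishing row and column to $T_{\pi_p}$. By Lemma A.1(2)–(3), $\Psi(T_{\pi_p})$ converges to the value of $\Psi$ associated with $\Sigma_0$ and the nonzero rows of $\bar w$.

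This limiting table is itself that of a Normal-Block model, with one variable of individual variance $1/\bar w_{bk}$ for each positive entry. Proposition 3.1 thus applies to it. Moreover, the table describes the true partition exactly when $\operatorname{err}(\pi_p)\to0$ along the subsequence.

Suppose that $t>t_\star$. By the preceding argument, for every $\delta>0$ there is a $c>0$ such that, for large $p$,
$$
\operatorname{err}(\pi)\ge\delta\quad\Longrightarrow\quad\Psi(T_\pi)\le\Psi(T^*)-c .
$$
With (18) and Markov's inequality, this proves consistency.

For $t<t_\star$, take clusters of asymptotically equal weight, and choose $\Sigma_0$ from Proposition 3.2. Merging the first two clusters raises $\Psi$ by a fixed positive amount in the limit. Every sequence with $\operatorname{err}(\pi_p)\to0$ satisfies $\Psi(T_{\pi_p})-\Psi(T^*)\to0$. So there are $\delta,c>0$ such that, for large $p$, every partition with $\operatorname{err}(\pi)<2\delta$ is at least $c$ below the maximum. By (18), $\mathbb P(\operatorname{err}(\hat\tau)\ge\delta)\to1$. ∎

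### C.4 Full variational covariances

If the $S_i$ are unrestricted, the term $g$ disappears from (2). Appendices C.1 and C.2 hold unchanged, with channels of arbitrary noise covariance. For $T\succeq0$, we now have $\Psi(T)=\operatorname{tr}T-\log\det(I+T)$, which is strictly increasing in each eigenvalue.

The nonzero eigenvalues of $T_\pi$ are those of $T^{*1/2}U^\top FF^\top UT^{*1/2}\preceq T^*$. Thus $\Psi(T_\pi)\le\Psi(T^*)$, with equality only if
$$
\operatorname{tr}(I-U^\top FF^\top U)=\sum_b\delta_b=0 .
$$
This means that $\pi$ refines $\pi^*$, and hence that $\pi=\pi^*$ when $q=q^*$. The compactness argument of Appendix C.3 gives consistency for every $\Sigma_0\succ0$. ∎
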